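# How Many Kernels Does It Take to Beat One? Sharp Power Bounds for Libraries of Conditional Moment Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Song (2022) generate *integrated conditional moment* (ICM) tests in bulk from reproducing kernels, so that a sensitive test may be at hand for each data generating process. We ask how much worst-case power such a library offers when an oracle who knows the true distribution picks its best member at no cost. We first prove a finite sample bound, valid for any design and for infinite libraries of finite complexity. We then consider a null model linear in its parameters, a uniform design on $[0,1]^d$, bounded and asymptotically homoskedastic errors, and local alternatives of Sobolev smoothness $s$ at a distance much larger than $n^{-1/2}$. There we find, in closed form, the limiting power of the best library of $N$ arbitrary tests. The case $N=1$ gives Ermakov's constant. Nothing is gained over one kernel while $\log N=o(n^{d/(4s+d)})$, and suitable ICM libraries do gain at that order. For $\log N=o(n^{d/(2s)})$, the optimal separation rate is $\min\{n^{-2s/(4s+d)},(n\log N)^{-s/(2s+d)}\}$, and ICM tests attain it.

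**JEL Classification:** C12; C14; C52

**Keywords:** Conditional Moment Restriction, Kernel Choice, Minimax Testing, Hypercontractivity, Gaussian Isoperimetry

## 1. Introduction

This paper measures the value of having many specification tests. A single omnibus test has appreciable local power in only finitely many directions (Janssen, 2000; Escanciano, 2009). Li and Song (2022) respond by generating ICM tests from sums, products and conformal transformations of kernels, and they propose to select the most powerful one. We call a collection of tests a *library*, and we grant it perfect and free selection. Our contributions are the following.

**A Finite Sample Bound.** For any design, an oracle gains little over a single test unless the library's complexity is large relative to the inverse signal per direction. This covers the continuous kernel families of Li and Song under mild restrictions on their parametrization. The closest earlier result is Proposition 5.2 of Kock and Preinerstorfer (2023): in the Gaussian sequence model, a test can beat the chi-square test by a fixed margin only on an exponentially small part of a sphere. With a union bound, that already shows that small finite libraries do not help on spheres. It does not cover infinite libraries or say what a large library achieves.

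**Exact Power of the Best Library.** For local Sobolev alternatives, under Assumptions A1–A3 below, we obtain the exact limiting worst-case power of the best $N$ tests. For one test, the sharp constant is due to Ermakov (1990) in white noise and to Ingster and Sapatinas (2009) in random design regression. See Guerre and Lavergne (2002) for rates in specification testing. Kania et al. (2026) study tests assisted by given predictions of the alternative, with rates that depend on the quality of the predictions. Here the library is optimized subject only to its size. We know of no earlier sharp result for libraries large enough to help.

**A Matching Construction.** Under the same assumptions, an optimal library combines one ICM statistic with one of many randomly drawn moment conditions. Its kernel has Ermakov's weights, flattened at low frequencies. Libraries of ICM tests alone attain the optimal rate. We also find their exact optimal power when $\log N$ is of smaller or larger order than the threshold.

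Section 2 formulates the problem and gives the finite sample bound. Section 3 states the sharp bounds, and Section 4 constructs libraries that attain them. Section 5 concludes. Appendix A lists the published tools we use, and Appendices B and C contain the proofs.

## 2. Main Idea and a Finite Sample Bound

### 2.1 Expressing Kernel Choice as an Oracle Problem

Let $Z_i=(Y_i,X_i)$, $i\le n$, be i.i.d., and let $\mathcal M(x;\theta)$ be a regression model. Fix $\theta_0$ and write $\varepsilon=Y-\mathcal M(X;\theta_0)$. An ICM test rejects for large values of

$$\frac1n\sum_{i\ne l}\hat\varepsilon_i\,k(X_i,X_l)\,\hat\varepsilon_l,\tag{1}$$

where $k$ is positive semidefinite and the $\hat\varepsilon_i$ are residuals. Li and Song project the kernel or the residuals off the score. Their critical value is an order statistic of $B$ multiplier bootstrap statistics.

More generally, a test $\phi$ is any $[0,1]$-valued function of the sample and of independent auxiliary variables, such as multipliers. The *oracle power* of a library $\mathcal T$ against a set $\mathcal A$ of distributions is

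$$\inf_{P\in\mathcal A}\ \sup_{\phi\in\mathcal T}\ \mathbb E_P\phi .$$

Each member may use the full level $\alpha\in(0,1)$. Selection on an independent training sample, as Li and Song suggest, averages the members' powers and so cannot beat the oracle. Any valid procedure that selects or aggregates on the same sample is itself one test.

Fix a null law $P_0$ with $\mathbb E_0(\varepsilon|X)=0$ and $\sigma^2(X)=\mathbb E_0(\varepsilon^2|X)\in(0,\infty)$. For a function $R$, define

$$dP_R=\Big(1+\frac{\varepsilon R(X)}{\sigma^2(X)}\Big)dP_0,\qquad \beta_\phi(R)=\mathbb E_0\Big[\phi\prod_{i=1}^n\Big(1+\frac{\varepsilon_iR(X_i)}{\sigma^2(X_i)}\Big)\Big].\tag{2}$$

If $|\varepsilon R/\sigma^2|\le1$, then $P_R$ is a probability law with regression function $\mathcal M(\cdot;\theta_0)+R$, and $\beta_\phi(R)$ is the power of $\phi$. Otherwise we use (2) only as a formula.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_X)$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The variable $W$ is standard normal, and $C$ denotes a generic constant.

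### 2.2 The Complexity of Generated Kernels

The *complexity* $H(\mathcal T)$ is the smallest $H\ge1$ such that, for every integer $r\ge1$, $\mathcal T$ contains a $2^{-r}$-net of itself with at most $e^{rH}$ members. Distances are taken in $L_2$ under the null. A library of $N$ tests has $H\le\max(1,\log N)$.

**Lemma 1** *Consider the bootstrap tests generated by kernels $k_\gamma$, with the same estimator and the same $B$ multiplier vectors for all $\gamma$. There is a universal $C$ such that:*

*(i) if $k_\gamma(x,x')$ is a polynomial of degree at most $D\ge1$ in $\gamma\in\mathbb R^q$, then $H\le Cq\log(2DB)$;*

*(ii) if $k_\gamma=\exp(-\gamma\varrho(x,x'))$ for $\gamma>0$ and a fixed function $\varrho$, then $H\le C\log(2nB)$;*

*(iii) a union of $N_0$ libraries of complexity at most $H$ has complexity at most $H+\log N_0$.*

**Proof** In Appendix C. ■

Part (i) covers weighted sums, products and conformal transformations of fixed kernels, with conformal factors from a finite-dimensional space. Part (iii) covers further parameters, such as bandwidths, on grids of polynomial size. With $D$ and $B$ polynomial in $n$, such a family with $q$ tuning parameters has $H=O(q\log n)$.

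### 2.3 What an Oracle Can Gain

**Theorem 2** *Let $e_1,\dots,e_J$ be orthonormal in $L_2(P_X)$, and let $w_1,\dots,w_J>0$. Put $w=\max_jw_j$ and $\delta^2=\frac12\sum_jw_j^2$. For $\xi$ uniform on $\{-1,1\}^J$, let*

$$R_\xi=\sigma\sum_j\xi_j\sqrt{w_j/n}\,e_j,\qquad\bar\beta_\phi=\mathbb E_\xi\beta_\phi(R_\xi).$$

*If $\mathcal T$ has complexity $H\le1/(2w)$, then*

$$\mathbb E_\xi\sup_{\phi\in\mathcal T}|\beta_\phi(R_\xi)-\bar\beta_\phi|\le14\,e^{\delta^2/2}\sqrt{wH}.\tag{3}$$

*In particular, let $w_j=t/J$, so that $\|R_\xi/\sigma\|^2=t/n$, and suppose that all the $P_{R_\xi}$ are probability laws. The oracle power against them of any library of level $\alpha$ tests is at most*

$$\alpha+\sqrt{\alpha\big(e^{t^2/(2J)}-1\big)}+14\,e^{t^2/(4J)}\sqrt{tH/J}.\tag{4}$$

**Proof** In Appendix C. ■

**Remark.** Take a linear model with $d\ge2$ independent, bounded, standardized regressors and bounded homoskedastic errors. Let the $e_j$ be the $d(d-1)/2$ pairwise interactions, and let $n$ be large. By (4), oracle power bounded away from $\alpha$ requires $t$ to be at least of order $\min(d,d^2/H)$. Dimension-free local power against omitted interactions thus needs a library of complexity at least of order $d^2$.

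## 3. The Best Library and its Asymptotic Bounds

### 3.1 Hypotheses and Assumptions

Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L_2[0,1]^d$, ordered by frequency, so that $|e_j|\le\sqrt2$. Write $R_j=\langle R,e_j\rangle$. Fix $d$ and $s,L>0$. For a separation $\rho=\rho_n$ and a library size $N=N_n$, put

$$p=2s/d,\qquad t=n\rho^2,\qquad m=(L/\rho)^{2/p}.$$

Here $t$ is the signal strength and $m$ is the effective number of directions. We assume:

- (A1) $X$ is uniform on $[0,1]^d$, and $\mathcal M(x;\theta)=g(x)^\top\theta$, where $g$ is bounded and $\mathbb E\,gg^\top$ is nonsingular.
- (A2) Under $P_0$, $|\varepsilon|\le\bar c$ and $\sigma^2(X)=1$.
- (A3) $t\to\infty$, $\;t^2/m\to a$ and $2t\log N/m\to b$, where $0<a+b<\infty$.

The departures from the null form the set

$$\mathcal R_n=\Big\{R:\ \sum_jj^pR_j^2\le L^2,\ \ \|R\|\ge\rho,\ \ \|R\|_\infty\le\frac1{\log n},\ \ |\mathbb E\,gR|\le n^{-1/2}\Big\}.$$

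The first condition defines a periodic Sobolev ball of smoothness $s$. The third makes the alternatives local. The last ensures that the distance from the whole model is $(1-o(1))\|R\|$.

From now on, oracle power is taken against the set $\mathcal A_n$ of all laws with $X$ uniform and

$$|\varepsilon|\le\bar c,\qquad \mathbb E(\varepsilon|X)\in\mathcal R_n,\qquad |\mathbb E(\varepsilon^2|X)-1|\le\bar c/\log n.$$

For large $n$, this set contains $P_R$ for every $R\in\mathcal R_n$.

A sequence of libraries is *valid at $P_0$* if $\limsup_n\sup_\phi\mathbb E_0\phi\le\alpha$. It is *uniformly valid* if this holds uniformly over all $\theta$ and all null laws with $X$ uniform, errors bounded by $\bar c$, and conditional variance at least $1/\bar c$. These null laws may be heteroskedastic.

### 3.2 Asymptotic Power

For $0\le\omega<1$, define

$$C_p(\omega)=(p+1)\left[\frac{1-\omega^{(2p+1)/(p+1)}}{(2p+1)(1-\omega)}\right]^{(p+1)/p},$$

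and set $C_p(1)=(p+1)^{-1/p}$ by continuity. Let

$$\omega=\frac b{a+b},\qquad u^2=(a+b)\,C_p(\omega)=C_p(\omega)\lim_n\frac{t\,(t+2\log N)}m,\qquad u_0^2=a\,C_p(0).\tag{5}$$

The quantity $u_0$ is Ermakov's noncentrality for one test. Call a test *two-sided* if $\beta_\phi(R)=\beta_\phi(-R)$ whenever $\|R\|_\infty\le1/\bar c$.

**Theorem 3** *Assume A1–A3, and let $\mathcal T_n$ be libraries valid at $P_0$, with oracle power $V_n$.*

*(i) If $|\mathcal T_n|\le N$, then $\limsup V_n\le\Phi(u-z_\alpha)$.*

*(ii) If $a>0$ and $H(\mathcal T_n)=o(t)$, then $\limsup V_n\le\Phi(u_0-z_\alpha)$. Here $\mathcal T_n$ may be infinite.*

*(iii) If $a=0$, $|\mathcal T_n|\le N$ and all the tests are two-sided, then*

$$\limsup V_n\le\Phi(u-z_{\alpha/2})+\Phi(-u-z_{\alpha/2}).$$

**Proof** In Appendix C. ■

Formula (5) has a simple informal reading. A quadratic statistic spread over $m$ directions has squared noncentrality of order $t^2/m$. The best of $N$ random directions has squared correlation about $2\log N/m$ with $R$, and so contributes about $2t\log N/m$. The two contributions add, and nothing else is available.

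A Lipschitz concentration argument would add the noncentralities rather than their squares. The additional step is Lemma 11. Together with isoperimetry, it shows that a test that is powerful on a rare set of alternatives is equally powerful against a deterministic translate of the whole prior. This is in the spirit of the mean-field approximations of Chatterjee and Dembo (2016) and Eldan (2018), although we do not use their results.

**Remark.** Changing the sign of all errors changes the sign of the least squares residuals. It leaves (1), its bootstrap version and the usual studentizing factors unchanged. ICM tests of this kind are therefore two-sided when the errors under $P_0$ are conditionally symmetric. For a uniformly valid library we may choose such a $P_0$, so (iii) applies to every uniformly valid library of these tests.

## 4. A Procedure that Attains the Bounds

Under A1, the projected residuals in Section 6 of Li and Song are the least squares residuals $\hat\varepsilon_i$, whatever the preliminary estimator. The library is built from them in four steps.

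1. *Profiles.* For $y>0$, let $r_y(x)=\frac{p+1}{p\,y^{p+1}}(y^p-x^p)_+$, a density on $[0,\infty)$. Define $y=y(\omega)$ by $(p+1)/y^{p+1}=C_p(\omega)$, and put $y_0=\omega^{1/(p+1)}y$. Set
$$f_\omega(x)=\frac{C_p(\omega)}{p(1-\omega)}\big(y^p-\max(x,y_0)^p\big)_+\quad(\omega<1),\qquad\pi_\omega=r_{y_0}\quad(\omega>0).$$
Let $f_1$ be the uniform density on $[0,y(1)]$, and let $\pi_0=f_0$. Take $f=f_\omega$ and $\pi=\pi_\omega$.

2. *One kernel.* Let $k_f(x,x')=\sum_jf(j/m)e_j(x)e_j(x')$ and $k_{il}=k_f(X_i,X_l)$. Put $T_0=\hat Q/\hat s_Q$, where
$$\hat Q=\frac1{n\sqrt m}\sum_{i\ne l}\hat\varepsilon_ik_{il}\hat\varepsilon_l,\qquad\hat s_Q^2=\frac2{n^2m}\sum_{i\ne l}\hat\varepsilon_i^2k_{il}^2\hat\varepsilon_l^2.$$

3. *Many instruments.* Let $N'=\lfloor N/\lceil\log n\rceil\rfloor$. For $1\le\ell\le N'$, draw $h_\ell=\sum_j\sqrt{\pi(j/m)/m}\,\zeta_{\ell j}e_j$ with independent standard normal $\zeta_{\ell j}$. With $h=h_\ell$, put $T_\ell=\hat S/\hat s_S$, where
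$$\hat S=\frac1{\sqrt n}\sum_i\hat\varepsilon_ih(X_i),\qquad\hat s_S^2=\frac1n\sum_i\hat\varepsilon_i^2h(X_i)^2.$$

4. *The library.* If $b=0$, use the single test $T_0>z_\alpha$. If $a=0$, use the tests $T_\ell>z_\alpha$, $\ell\ge1$. Otherwise use the tests $T_0\cos\psi+T_\ell\sin\psi>z_\alpha$, for $\ell\ge1$ and $\lceil\log n\rceil$ equally spaced angles $\psi$ from $0$ to $\pi/2$.

Step 3 is the random coding of Shannon (1959). When $b>0$, the draw has the properties in Lemma 8 with probability tending to one, and we fix a draw that has them.

Note that $T_\ell^2-1$ is the statistic (1) for the kernel $h_\ell(x)h_\ell(x')/\hat s_S^2$. Thus tests based on $T_0$, $T_\ell^2$ or $T_0+\lambda T_\ell^2$, with $\lambda>0$, are studentized ICM tests.

**Theorem 4** *Assume A1–A3. The following libraries have at most $N$ members and are uniformly valid.*

*(i) The library of Step 4 has oracle power tending to $\Phi(u-z_\alpha)$. When $b=0$, it consists of one ICM test.*

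*(ii) If $a=0$, the library of ICM tests $|T_\ell|>z_{\alpha/2}$, $\ell\ge1$, has oracle power tending to $\Phi(u-z_{\alpha/2})+\Phi(-u-z_{\alpha/2})$.*

*(iii) If $a,b>0$, use $f=\pi=f_0$. There are constants $\lambda>0$ and $c_\lambda$ such that the library of ICM tests $T_0+\lambda T_\ell^2>c_\lambda$, $\ell\ge1$, has $\liminf V_n>\Phi(u_0-z_\alpha)$.*

**Proof** In Appendix C. ■

If $a>0$, then $t$ is of order $n^{d/(4s+d)}$. At the separation rate of one test, an ICM library can therefore beat every single test exactly when $\log N$ reaches this order. For $d=20$, the largest dimension in Li and Song's simulations, and $s=2$, the order is $n^{5/7}$.

**Corollary 5** *Assume A1–A2 and $\log N=o(n^{d/(2s)})$. Fix $\beta_0\in(\alpha,1)$, and let*

$$\rho_n^*=\min\big\{n^{-2s/(4s+d)},\ (n\log N)^{-s/(2s+d)}\big\}.$$

*There are $c_1,c_2>0$ with the following properties. At $\rho=c_1\rho_n^*$, all libraries of $N$ tests valid at $P_0$ have oracle power eventually below $\beta_0$. At $\rho=c_2\rho_n^*$, some uniformly valid libraries of at most $N$ ICM tests have oracle power eventually above $\beta_0$.*

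**Proof** In Appendix C. ■

Since $\sqrt n\rho_n^*\to\infty$, no library in this range detects the whole class at the parametric rate.

## 5. Conclusion

Generating kernels can improve power against particular alternatives. Its effect on worst-case power is much smaller. In the setting of Section 3, a family with $q=o(n^{d/(4s+d)}/\log n)$ tuning parameters, of the kind described in Section 2.2, does no better in the limit than one well-chosen kernel, even with perfect selection. For larger finite libraries, formula (5) gives the exact attainable gain.

Two cases remain open. When $a,b>0$, we know the exact optimum over all libraries, but for ICM libraries we have only the bounds of Theorems 3(i) and 4(iii). When $n\rho^2$ stays bounded, Theorem 2 applies, but we do not obtain a sharp constant.

## A. Background on the Tools Used

- (F1) If $F(\xi)=\sum_IF_I\xi^I$ on the uniform cube, where $\xi^I=\prod_{j\in I}\xi_j$, then $(\mathbb E|F|^q)^{2/q}\le\sum_I(q-1)^{|I|}F_I^2$ for $q\ge2$ (Bonami, 1970).
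- (F2) If a closed set has standard normal probability at least $\Phi(-x)$, $x\ge0$, then its closed $x$-neighborhood has probability at least $1/2$. A $\lambda$-Lipschitz function of a standard normal vector exceeds its median by more than $x$ with probability at most $e^{-x^2/(2\lambda^2)}$ (Borell, 1975).
- (F3) A nondegenerate normal law with covariance at most $wI$, conditioned on a convex body, satisfies $\operatorname{Var}F\le w\,\mathbb E|\nabla F|^2$ for smooth $F$ (Brascamp and Lieb, 1976).
- (F4) Any $M\ge q$ polynomials of degree at most $D$ in $q$ variables take at most $(8eDM/q)^q$ sign patterns in $\{-,0,+\}^M$. This is Warren's bound in the form given by Goldberg and Jerrum (1995).
- (F5) In a class of sets of VC dimension $V$, at most $e(V+1)(2e/\epsilon)^V$ members are pairwise more than $\epsilon$ apart in $L_1$ of any probability law (Haussler, 1995).
- (F6) If a martingale difference array satisfies Lindeberg's condition and its summed conditional variances tend to one in probability, then its row sums tend to $N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1).

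## B. Auxiliary Lemmas

Assume A1–A3 throughout. All arguments also hold along subsequences. Since $\rho^2=L^2m^{-p}$, $t\to\infty$ and $t^2=O(m)$, the number $m$ lies between two positive powers of $n$, and $\rho$ decays polynomially. Also $t/m\to0$ and $\log N=o(m)$. If $a>0$, then $m=o(n^2)$. If $b>0$, then $\log N$ is at least of order $\sqrt m$, so $\log N'\sim\log N$.

A *profile* is a nonnegative, nonincreasing, bounded function on $[0,\infty)$ with compact support and positive integral. Its norms $\|f\|_2$ and $\|f\|_\infty$ refer to Lebesgue measure.

**Lemma 6** *For every $\omega\in[0,1]$, $f=f_\omega$ and $\pi=\pi_\omega$ are profiles with integral one, $\int x^pf=1$, and*

$$\tfrac12(1-\omega)\|f\|_2^2+\omega\|f\|_\infty=C_p(\omega).\tag{6}$$

*If $F$ is a finite measure on $[0,\infty)$ with mass at least one and $\int x^pdF\le1$, then*

$$(1-\omega)\int f\,dF+\omega\int\pi\,dF\ge(1-\omega)\|f\|_2^2+\omega\|f\|_\infty.\tag{7}$$

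**Proof** Write $c=C_p(\omega)$ and $\omega'=\omega^{(2p+1)/(p+1)}$. From the definitions, $(1-\omega)f+\omega\pi=r_y$, and $\int x^pr_y=y^p/(2p+1)$. For $\omega<1$ we have $y^p=(2p+1)(1-\omega)/(1-\omega')$. Hence $\int f=1$ and

$$\int x^pf=\frac{y^p(1-\omega')}{(2p+1)(1-\omega)}=1.$$

For $\omega=1$, these identities and (6) follow from $y^p=p+1$.

We have $r_y(x)\ge(c/p)(y^p-x^p)$, with equality on the support of $f$. Also $f=\|f\|_\infty$ on the support of $\pi$ when $\omega>0$. Thus

$$\int r_y\,dF\ge\frac cp(y^p-1)=\int r_yf=(1-\omega)\|f\|_2^2+\omega\|f\|_\infty,$$

which is (7). For $\omega<1$, $\omega\|f\|_\infty=(c/p)y^p(\omega-\omega')/(1-\omega)$. So the left side of (6) equals

$$\frac12\Big[\frac cp(y^p-1)+\omega\|f\|_\infty\Big]=\frac c{2p}\Big[y^p\frac{1-\omega'}{1-\omega}-1\Big]=c.\qquad■$$

Let $Q$ and $S$ denote $\hat Q$ and $\hat S$ with $\varepsilon_i$ in place of $\hat\varepsilon_i$. The next proof follows the martingale method of Hall (1984).

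**Lemma 7** *Consider any sequence of laws with $X$ uniform and $|\varepsilon|\le\bar c$, such that $R=\mathbb E(\varepsilon|X)$ has $\|R\|_\infty\to0$ and $\sigma_n^2(X)=\operatorname{Var}(\varepsilon|X)$ is bounded away from zero. Let $f$ be a profile. Let $h=h_n$ satisfy $\|h\|\to1$ and $\mathbb E\,h^2\mathbb I\{|h|>\epsilon\sqrt n\}\to0$ for all $\epsilon>0$. For the statements about $Q$, assume $m=o(n^2)$. Put*

$$A_n=\frac n{\sqrt m}\sum_jf(j/m)R_j^2,\qquad s_Q^2=\frac2m\mathbb E\,\sigma_n^2(X_1)\sigma_n^2(X_2)k_{12}^2,\qquad s_S^2=\mathbb E\,\sigma_n^2h^2.$$

*Then*

$$Q=A_n+s_QW_{0n}+o_p(1+A_n),\qquad S=\sqrt n\langle R,h\rangle+s_SW_{1n}+o_p(1),$$

*where $(W_{0n},W_{1n})\xrightarrow dN(0,I_2)$. If also $\mathbb E\,gR=O(n^{-1/2})$ and $\mathbb E\,gh\to0$, the same expansions hold for $\hat Q$ and $\hat S$, and $\hat s_Q/s_Q$ and $\hat s_S/s_S$ tend to one in probability.*

**Proof** Let $K$ be the integral operator of $k_f$, and let $\tilde\varepsilon=\varepsilon-R(X)$. The basis is bounded and only $O(m)$ weights are nonzero, so

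$$\|K\|_{op}\le C,\qquad|k_f|\le Cm,\qquad\sup_x\mathbb E\,k_f(x,X)^2\le Cm,\qquad\mathbb E\,k_{12}^2/m\to\|f\|_2^2.$$

Thus $s_Q$ and $s_S$ are bounded away from zero and infinity. If $\sigma_n^2\to1$ uniformly, then $s_Q^2\to2\|f\|_2^2$ and $s_S\to1$.

*Centering.* For bounded functions $\psi_1,\psi_2$ of $Z$, let

$$U(\psi_1,\psi_2)=\frac1{n\sqrt m}\sum_{i\ne l}\psi_1(Z_i)k_{il}\psi_2(Z_l).$$

With $\bar\psi=\mathbb E(\psi|X)$, its mean is $(n-1)\langle\bar\psi_1,K\bar\psi_2\rangle/\sqrt m$. Hoeffding's decomposition gives

$$\operatorname{Var}U\le C\frac nm\Big(\|\psi_1\|_\infty^2\|K\bar\psi_2\|^2+\|\psi_2\|_\infty^2\|K\bar\psi_1\|^2\Big)+C\|\psi_1\|_\infty^2\|\psi_2\|_\infty^2.\tag{8}$$

Since $\|KR\|^2\le CA_n\sqrt m/n$, both $U(\tilde\varepsilon,R)$ and $U(R,R)$ have variance $O(A_n/\sqrt m)+o(1)$. Their means are $0$ and $(1-1/n)A_n$. Hence $Q=A_n+U(\tilde\varepsilon,\tilde\varepsilon)+o_p(1+A_n)$. Likewise, since $\|Rh\|\to0$,

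$$S=\sqrt n\langle R,h\rangle+n^{-1/2}\sum_i\tilde\varepsilon_ih(X_i)+o_p(1).$$

*Normality.* The two centered terms are sums of the martingale differences

$$D_i=\frac{2\tilde\varepsilon_i}{n\sqrt m}\sum_{l<i}k_{il}\tilde\varepsilon_l,\qquad D_i'=\frac{\tilde\varepsilon_ih(X_i)}{\sqrt n}.$$

The $D_i'$ satisfy Lindeberg's condition by assumption, and their conditional variances sum to $s_S^2$. Conditioning on $Z_i$ gives

$$\sum_i\mathbb ED_i^4\le\frac{Cn(n^2m^2+nm^3)}{n^4m^2}\to0.$$

Put $k_2(x,x')=\mathbb E\,\sigma_n^2(X)k_f(x,X)k_f(X,x')$. Then $k_2(x,x)\le Cm$ and $\mathbb E\,k_2(X_1,X_2)^2=\|K\sigma_n^2K\|_{HS}^2\le Cm$. The conditional variances of the $D_i$ sum to

$$\frac4{n^2m}\sum_i\sum_{l,l'<i}\tilde\varepsilon_l\tilde\varepsilon_{l'}k_2(X_l,X_{l'}).$$

This has mean $(1-1/n)s_Q^2$. Its diagonal part has variance $O(1/n)$, and its off-diagonal part has variance $O(1/m)$. The conditional covariances of $D_i$ and $D_i'$ sum to

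$$2n^{-3/2}m^{-1/2}\sum_i\sum_{l<i}\tilde\varepsilon_lK(\sigma_n^2h)(X_l),$$

which has second moment $O(1/m)$. Now (F6) and the Cramér–Wold device give joint normality.

*Residuals.* We have $\hat\varepsilon_i=\varepsilon_i-g(X_i)^\top\Delta$ with $\Delta=O_p(n^{-1/2})$. By (8) and the formula for the mean, entry by entry,

$$U(g,\varepsilon)=O_p\big(\sqrt{nA_n}\,m^{-1/4}+\sqrt{n/m}+1\big),\qquad U(g,g)=O_p\big(n/\sqrt m+1\big).$$

Hence $\hat Q-Q=o_p(1+A_n)$. Also $\hat S-S=-\sqrt n\Delta^\top n^{-1}\sum_ig(X_i)h(X_i)=o_p(1)$.

With $\tilde\varepsilon$ in place of $\hat\varepsilon$, the statistic $\hat s_Q^2$ has mean $(1-1/n)s_Q^2$ and variance $O(1/n+m/n^2)$. With the same replacement, $\hat s_S^2-s_S^2\to0$ in probability, by truncating $h$ at $\epsilon\sqrt n$. The replacement costs $o_p(1)$, because $\max_i|\hat\varepsilon_i^2-\tilde\varepsilon_i^2|=o_p(1)$ while $(n^2m)^{-1}\sum_{i\ne l}k_{il}^2$ and $n^{-1}\sum_ih(X_i)^2$ are $O_p(1)$. ■

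**Lemma 8** *Let $b>0$, and let $\pi$ be a profile with integral one. For some $\epsilon_n\to0$, with probability tending to one the functions of Step 3 have the following properties.*

*(i) Each $h_\ell$ has $|\|h_\ell\|-1|\le\epsilon_n$ and $|\mathbb E\,gh_\ell|\le\epsilon_n$, and lies within $L_2$ distance $\epsilon_n$ of $\{h:\int h^4\le30\}$.*

*(ii) For all $R\in L_2$,*

$$\max_\ell\langle R,h_\ell\rangle\ge(1-\epsilon_n)\Big(\frac{2\log N}m\sum_j\pi(j/m)R_j^2\Big)^{1/2}.$$

Any sequence of functions as in (i) has uniformly integrable squares, so it meets all the conditions on $h$ in Lemma 7.

**Proof** Let $q_j=\pi(j/m)/m$. Then $\sum_jq_j\to1$ and $q_j\le C/m$, and the number $J$ of nonzero $q_j$ is $O(m)$.

The three quantities in (i) are $C/\sqrt m$-Lipschitz functions of $\zeta_\ell\in\mathbb R^J$. The first two tend to zero in probability, by their second moments. The third has median zero for large $n$, because the expectation of $\int h_\ell^4$ is at most $3(2\sum_jq_j)^2\to12$. Since $\log N=o(m)$, (F2) and a union bound give (i) if $\epsilon_n\to0$ slowly enough. They also give $\max_\ell|\zeta_\ell|\le C\sqrt m$ with probability tending to one.

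Define $x$ by $N'\Phi(-x)=m^2$, so that $x\sim\sqrt{2\log N}$. For a fixed unit vector $z$,

$$P\big(\max_\ell z^\top\zeta_\ell\le x\big)\le e^{-m^2}.$$

The unit sphere has a $1/m$-net with at most $(3m)^J$ points. Hence, with probability tending to one, $\max_\ell z^\top\zeta_\ell\ge x-C/\sqrt m$ for all unit $z$. Taking $z$ proportional to $(\sqrt{q_j}R_j)_j$ proves (ii). ■

For the remaining lemmas, fix any $\omega\in[0,1]$ and $\kappa>1$. Define

$$\tilde f(x)=\kappa^{1+p/2}f_\omega(\kappa x),\qquad w_j=\frac tm\tilde f(j/m),\qquad\vartheta=\sum_j\sqrt{w_j}\,\zeta_je_j.\tag{9}$$

The $\zeta_j$ are independent standard normals (the *normal prior*) or independent random signs (the *sign prior*). Let $\mathcal E$ be the span of the $e_j$ with $w_j>0$. Then

$$w=\max_jw_j\to0,\qquad\tfrac12\sum_jw_j^2\to\delta^2:=\tfrac a2\|\tilde f\|_2^2,\qquad\limsup2w\log N\le b\|\tilde f\|_\infty.\tag{10}$$

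**Lemma 9** *Under either prior, $R=\vartheta/\sqrt n$ lies in $\mathcal R_n$ with probability tending to one.*

**Proof** By Chebyshev's inequality, in probability,

$$\frac{\|R\|^2}{\rho^2}\to\int\tilde f=\kappa^{p/2}>1,\qquad\frac{\sum_jj^pR_j^2}{L^2}\to\int x^p\tilde f=\kappa^{-p/2}<1.$$

The prior mean of $n|\mathbb E\,gR|^2$ is at most $Cw\to0$.

Finally, $R$ is a trigonometric polynomial of degree $O(m)$. By Bernstein's inequality for its derivatives, $\|R\|_\infty$ is at most twice the maximum of $|R|$ on a grid of $O(m^d)$ points. Each value is sub-Gaussian with variance proxy $C\rho^2$. Thus $\|R\|_\infty=O_p(\rho\sqrt{\log m})=o_p(1/\log n)$. ■

Let $G=\{\vartheta\in\mathcal E:\|\vartheta\|_\infty\le\sqrt n/\log n\}$. For sets $G_n\subseteq G$ with prior probability tending to one, and for $v\in\mathcal E$, write

$$\Gamma_\phi(v)=\mathbb E\big[\beta_\phi\big((\vartheta+v)/\sqrt n\big)\,\big|\,\vartheta\in G_n\big].$$

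**Lemma 10** *Let $v_n\in\mathcal E$ be deterministic, with $\|v_n\|\to\mu<\infty$ and $\|v_n\|_\infty\le2\sqrt n/\log n$. Under the sign prior, take $v_n=0$. If $\limsup\mathbb E_0\phi_n\le\alpha$, then*

$$\limsup\Gamma_{\phi_n}(v_n)\le\Phi\big(\sqrt{\delta^2+\mu^2}-z_\alpha\big).$$

*If moreover $a=0$, then*

$$\limsup\tfrac12\big[\Gamma_{\phi_n}(v_n)+\Gamma_{\phi_n}(-v_n)\big]\le\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2}).$$

**Proof** Write $v=v_n$ and $\nu^2=\delta^2+\mu^2$. For large $n$, all the laws being averaged are probability laws. Let $\Lambda$ be the density of their $n$-sample mixture with respect to $P_0^n$, so that $\Gamma_\phi(v)=\mathbb E_0\phi\Lambda$. With $\vartheta'$ an independent copy of $\vartheta$,

$$\mathbb E_0\Lambda^2=\mathbb E\Big[\Big(1+\frac{\langle\vartheta+v,\vartheta'+v\rangle}n\Big)^n\,\Big|\,\vartheta,\vartheta'\in G_n\Big]\le(1+o(1))\,\mathbb E\,e^{\langle\vartheta+v,\vartheta'+v\rangle}.$$

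The last expectation equals $\prod_j(1-w_j^2)^{-1/2}\exp\{v_j^2/(1-w_j)\}$ under the normal prior, and $\prod_j\cosh w_j$ under the sign prior. Hence $\limsup\mathbb E_0\Lambda^2\le e^{\nu^2}$. If $\nu=0$, then $\Lambda\to1$ in $L_2$ and both claims follow.

Otherwise, form $Q$ with the profile $\tilde f$ and $S$ with $h=v/\|v\|$. Let

$$T=\frac1\nu\Big(\frac{\delta\,Q}{\sqrt2\|\tilde f\|_2}+\mu S\Big),$$

omitting a term whose coefficient is zero. In prior probability,

$$m^{-1/2}\sum_j\tilde f(j/m)(\vartheta_j+v_j)^2\to\sqrt a\,\|\tilde f\|_2^2,\qquad\langle\vartheta+v,h\rangle\to\mu.$$

Lemma 7 holds along every sequence of laws, hence uniformly in $\vartheta\in G_n$. So $T\xrightarrow dN(0,1)$ under $P_0$, and $T\xrightarrow dN(\nu,1)$ under the mixture.

Put $\lambda(x)=e^{\nu x-\nu^2/2}$. For bounded continuous $\chi$,

$$\limsup\mathbb E_0(\Lambda-\chi(T))^2\le e^{\nu^2}-2\mathbb E\chi(W+\nu)+\mathbb E\chi(W)^2=\mathbb E(\lambda(W)-\chi(W))^2.$$

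Taking $\chi=\min(\lambda,M)$ and letting $M\to\infty$ shows that $\Lambda-\lambda(T)\to0$ in $P_0$-probability. Since $\Lambda$ is bounded in $L_2$, for every $c\ge0$,

$$\mathbb E_0\phi_n\Lambda\le c\,\mathbb E_0\phi_n+\mathbb E_0(\Lambda-c)_+\le c\alpha+\mathbb E(\lambda(W)-c)_++o(1).$$

The choice $c=\lambda(z_\alpha)$ gives the first claim.

If $a=0$, then $T=S$, and replacing $v$ by $-v$ replaces $T$ by $-T$. Repeat the last step for the average of the two densities, with $(\lambda(x)+\lambda(-x))/2$ in place of $\lambda(x)$ and with $c$ its value at $z_{\alpha/2}$. This gives the second claim. ■

**Lemma 11** *Take the normal prior, $G_n=G$, and $\log n\ge2\bar c$. For every test $\phi$ and every $M>0$,*

$$\mathbb E\Big[\sup_{v\in\mathcal E,\ \|v\|\le M}\big|\beta_\phi\big((\vartheta+v)/\sqrt n\big)-\Gamma_\phi(v)\big|\ \Big|\ \vartheta\in G\Big]\le C_M\sqrt w,$$

*where $C_M$ depends only on $M$.*

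**Proof** The function $F(\vartheta)=\beta_\phi(\vartheta/\sqrt n)$ is a polynomial on $\mathcal E$. Fix $\vartheta\in G$, write $\mathbb E_\vartheta$ for expectation under $P_{\vartheta/\sqrt n}$, and let

$$\chi_v(Z)=\frac{\varepsilon v(X)}{1+\varepsilon\vartheta(X)/\sqrt n}.$$

The denominator is at least $1/2$, so $\mathbb E_\vartheta\chi_v=0$ and $\mathbb E_\vartheta\chi_v^2\le2\|v\|^2$. Moreover,

$$F(\vartheta+v)=\mathbb E_\vartheta\Big[\phi\prod_i\big(1+\chi_v(Z_i)/\sqrt n\big)\Big].$$

For a symmetric tensor $\tau$ of order $r\le n$, put $\chi_\tau=\sum\tau_{j_1\dots j_r}\chi_{e_{j_1}}\otimes\dots\otimes\chi_{e_{j_r}}$. Comparing terms of degree $r$ in $v$ and polarizing gives

$$\frac1{r!}\langle\nabla^rF(\vartheta),\tau\rangle=n^{-r/2}\,\mathbb E_\vartheta\Big[\phi\sum_{i_1<\dots<i_r}\chi_\tau(Z_{i_1},\dots,Z_{i_r})\Big].$$

The summands are orthogonal, and each has second moment at most $2^r|\tau|^2$, where $|\cdot|$ is the Frobenius norm. By Cauchy–Schwarz, the right side is at most $(2^r/r!)^{1/2}|\tau|$. Therefore

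$$|\nabla^rF(\vartheta)|^2\le2^rr!\qquad\text{for all }\vartheta\in G\text{ and }r\ge0.$$

The set $G$ is a convex body. Applying (F3) to each entry of $\nabla^rF$ yields

$$\mathbb E\big[\,|\nabla^rF-\mathbb E(\nabla^rF|G)|^2\,\big|\,G\big]\le w\,2^{r+1}(r+1)!.$$

Taylor's formula in $v$ now gives the claim, with $C_M=\sum_{r\ge0}M^r\sqrt{2^{r+1}(r+1)!}/r!<\infty$. ■

## C. Proofs

**Proof of Lemma 1.** On a given data set, including its multipliers, the decision depends only on the signs of the $B$ differences between the statistic and its bootstrap copies. Each difference is linear in the numbers $k_\gamma(X_i,X_l)$, whether the kernel or the residuals are projected. Suppose that the rejection regions shatter $V$ data sets.

In case (i), either $V<q$, or (F4) gives $2^V\le(8eDBV/q)^q$. Thus $V\le Cq\log(2DB)$.

In case (ii), each difference is a real exponential sum in $\gamma$ with at most $n^2$ terms. By Rolle's theorem, it vanishes identically or has fewer than $n^2$ zeros. Thus $2^V\le2VBn^2+1$, and $V\le C\log(2nB)$.

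In both cases, (F5) with $\epsilon=4^{-r}$ gives $H\le C(V+1)$. For (iii), take the union of the nets. ■

**Proof of Theorem 2.** Expand the product in (2), for $R=R_\xi$, as $\Lambda_\xi=\sum_I\Lambda_I\xi^I$. We have

$$\mathbb E_0\Lambda_\xi\Lambda_{\xi'}=\Big(1+\frac1n\sum_jw_j\xi_j\xi_j'\Big)^n.$$

This depends only on the products $\xi_j\xi_j'$, so the $\Lambda_I$ are orthogonal. Moreover,

$$\mathbb E_0\Lambda_I^2=\mathbb E_\xi\,\xi^I\Big(1+\frac1n\sum_jw_j\xi_j\Big)^n\le\mathbb E_\xi\,\xi^Ie^{\sum_jw_j\xi_j}=\prod_j\cosh w_j\prod_{j\in I}\tanh w_j\le e^{\delta^2}w^{|I|}.$$

The first inequality holds term by term, because $\mathbb E_\xi\,\xi^I(\sum_jw_j\xi_j)^r\ge0$ and $\binom nrn^{-r}\le1/r!$. For any square integrable $\psi$, Bessel's inequality now gives

$$\sum_Iw^{-|I|}(\mathbb E_0\psi\Lambda_I)^2\le e^{\delta^2}\mathbb E_0\psi^2.$$

Let $D_\psi(\xi)=\sum_{I\ne\emptyset}(\mathbb E_0\psi\Lambda_I)\xi^I$, so that $D_\phi=\beta_\phi(R_\xi)-\bar\beta_\phi$. Take $q=2H$. Since $qw\le1$, (F1) gives

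$$(\mathbb E_\xi|D_\psi|^q)^{1/q}\le e^{\delta^2/2}\sqrt{2wH}\,(\mathbb E_0\psi^2)^{1/2}.\tag{11}$$

We finish by the standard chaining argument. Let $\mathcal T_{(r)}$, $r\ge1$, be the nets in the definition of $H$, and let $\mathcal T_{(0)}=\{0\}$. Link each member of $\mathcal T_{(r)}$ to a member of $\mathcal T_{(r-1)}$ at distance at most $2^{1-r}$. For each $\xi$, the map $\psi\mapsto D_\psi(\xi)$ is linear and continuous. So $\sup_\phi|D_\phi|$ is at most the sum over $r$ of the largest increment along a link of level $r$.

There are at most $e^{rH}$ links of level $r$. Bounding each maximum through its $q$th moment and using (11),

$$\mathbb E_\xi\sup_\phi|D_\phi|\le e^{\delta^2/2}\sqrt{2wH}\sum_{r\ge1}e^{r/2}2^{1-r}\le14\,e^{\delta^2/2}\sqrt{wH}.$$

This is (3). Next,

$$\bar\beta_\phi=\mathbb E_0\phi+\mathbb E_0\phi(\Lambda_\emptyset-1)\le\alpha+\sqrt{\alpha(e^{\delta^2}-1)},$$

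which gives (4) when $2wH\le1$. When $2wH>1$, the bound (4) exceeds one. ■

**Proof of Theorem 3.** (i) Use the normal prior (9), with $\omega$ as in (5) and $G_n=G$. By Lemma 9, for large $n$ there is $\phi_n\in\mathcal T_n$ such that the closed set

$$\mathcal B_n=\{\vartheta\in\mathcal E:\ \vartheta/\sqrt n\in\mathcal R_n,\ \beta_{\phi_n}(\vartheta/\sqrt n)\ge V_n\}$$

has prior probability at least $1/(2N)\ge\Phi(-\sqrt{2\log N})$. Apply (F2) in the coordinates $\zeta$. With prior probability at least $1/2$, there is $v\in\mathcal E$ with $\|v\|\le\sqrt{2w\log N}$ and $\vartheta+v\in\mathcal B_n$. By (10), this radius is bounded by some $M$.

By Lemmas 9 and 11 and Markov's inequality, with probability tending to one $\vartheta\in G$ and the supremum in Lemma 11 is at most $w^{1/4}$. Fix a point $\vartheta_n$ in both events, and let $v_n$ be its shift. Then

$$V_n\le\beta_{\phi_n}\big((\vartheta_n+v_n)/\sqrt n\big)\le\Gamma_{\phi_n}(v_n)+w^{1/4}.\tag{12}$$

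Both $\vartheta_n$ and $\vartheta_n+v_n$ lie in $G$, so $\|v_n\|_\infty\le2\sqrt n/\log n$. Apply Lemma 10 along subsequences on which $\|v_n\|$ converges. With (10), this gives

$$\limsup V_n\le\Phi\Big(\sqrt{\tfrac a2\|\tilde f\|_2^2+b\|\tilde f\|_\infty}-z_\alpha\Big).$$

As $\kappa\downarrow1$, the expression under the root tends to $\frac a2\|f_\omega\|_2^2+b\|f_\omega\|_\infty$, which equals $u^2$ by (6).

(ii) Use the sign prior with $\omega=0$. Since $a>0$, we have $w=O(1/t)$, so $wH\to0$. By Theorem 2 and Lemma 9, there are $\epsilon_n\to0$ and sets $G_n$ of prior probability tending to one on which

$$\vartheta/\sqrt n\in\mathcal R_n,\qquad\sup_\phi|\beta_\phi(\vartheta/\sqrt n)-\bar\beta_\phi|\le\epsilon_n.$$

At any point of $G_n$, every $\phi$ therefore has power at most $\Gamma_\phi(0)+2\epsilon_n$. Lemma 10 gives $\limsup V_n\le\Phi(\delta-z_\alpha)$. By (6), $\delta\to u_0$ as $\kappa\downarrow1$.

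(iii) Proceed as in (i) up to (12). The prior and $G$ are symmetric, so $\Gamma_{\phi_n}(v_n)=\Gamma_{\phi_n}(-v_n)$. Apply the second part of Lemma 10, whose bound increases with $\mu$, and let $\kappa\downarrow1$. ■

**Proof of Theorem 4.** Under the null, the residuals do not depend on $\theta$, so we may take $\theta=\theta_0$. By Lemmas 7 and 8, the statistics $T_0$ and $T_\ell$ that appear in a test are asymptotically independent standard normals, along every sequence of null laws and of indices $\ell$. This proves uniform validity, where in (iii) we define $c_\lambda$ by $\mathbb E\,\Phi(\lambda W^2-c_\lambda)=\alpha$.

For power, take any sequence of laws in $\mathcal A_n$. Let $F_n$ put mass $R_j^2/\rho^2$ at $j/m$. It has total mass at least one, and $\int x^pdF_n\le1$. Choose $\ell$ to maximize $\langle R,h_\ell\rangle$.

By Lemmas 7 and 8, $T_0$ (if $a>0$) and $T_\ell$ (if $b>0$) have noncentralities

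$$x_n=(1+o(1))\sqrt{\frac a2}\,\frac{\int f\,dF_n}{\|f\|_2},\qquad x_n'\ge(1-o(1))\Big(b\int\pi\,dF_n\Big)^{1/2}.\tag{13}$$

Pass to a subsequence on which these tend to $x,x'\in[0,\infty]$. If a limit is infinite, the corresponding statistic diverges in probability, and some member of the library has power tending to one. Assume, then, that the limits are finite.

(i) If $b=0$, then (6), (7) and (13) give $x\ge u$. If $a=0$, they give $x'\ge u$. If $a,b>0$, the best angle has limiting power $\Phi(\sqrt{x^2+x'^2}-z_\alpha)$. Using $(\int f\,dF_n)^2/\|f\|_2^2\ge2\int f\,dF_n-\|f\|_2^2$, and then (7) and (6),

$$\begin{aligned}x^2+x'^2&\ge\liminf\Big(a\int f\,dF_n+b\int\pi\,dF_n\Big)-\frac a2\|f\|_2^2\\&\ge\frac a2\|f\|_2^2+b\|f\|_\infty=u^2.\end{aligned}$$

In all three cases, $\liminf V_n\ge\Phi(u-z_\alpha)$. Theorem 3(i) gives the reverse inequality.

(ii) Again $x'\ge u$, which gives the stated lower limit. Theorem 3(iii), applied with a symmetric $P_0$, gives the reverse inequality.

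(iii) At $\omega=0$, (6) and (7) give $\int f_0\,dF_n\ge\|f_0\|_2^2=2C_p(0)$. Hence

$$x\ge u_0,\qquad x'\ge\mu_0:=\sqrt{2b\,C_p(0)}.\tag{14}$$

The limiting power increases with $x$ and $x'$, so it is at least

$$\Psi(\lambda)=\mathbb E\,\Phi\big(u_0+\lambda(W+\mu_0)^2-c_\lambda\big).$$

At $\lambda=0$, we have $c_\lambda=z_\alpha$, and implicit differentiation gives $dc_\lambda/d\lambda=1$. Thus $\Psi(0)=\Phi(u_0-z_\alpha)$ and $\Psi'(0)=\mu_0^2\,\Phi'(u_0-z_\alpha)>0$. Any sufficiently small $\lambda>0$ proves the claim. ■

**Proof of Corollary 5.** Let $\rho=c\rho_n^*$. The condition on $N$ gives $t\to\infty$. Also

$$\frac{t^2}m=L^{-d/s}n^2\rho^{4+d/s},\qquad\frac{2t\log N}m=2L^{-d/s}\,n\log N\,\rho^{2+d/s}.$$

The sum of these two quantities lies between $L^{-d/s}\min(c^{4+d/s},c^{2+d/s})$ and $3L^{-d/s}\max(c^{4+d/s},c^{2+d/s})$. Every subsequence therefore has a further subsequence satisfying A3. Since $C_p$ is bounded, Theorem 3(i) proves the first claim for small $c$.

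For the second claim, take $f=\pi=f_0$. Use the test $T_0>z_\alpha$ when $\log N\le t$, and the tests $|T_\ell|>z_{\alpha/2}$, $\ell\ge1$, otherwise. Along a subsequence satisfying A3 on which the first rule applies, $a\ge(a+b)/3$. Along one on which the second applies, $b\ge2(a+b)/3$. Uniform validity follows as in Theorem 4. The relevant inequality in (14) shows that the noncentrality is at least $\sqrt{(a+b)C_p(0)/3}$, which is arbitrarily large for large $c$. ■
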